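# Differential Entropy of the Conditional Expectation under Additive Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atalik, Köse and Gastpar proved that $h(\mathsf E[X|Y])\ge 2h(X)-h(Y)$ when $Y$ is a finite-variance input $X$ plus independent Gaussian noise. This paper studies how far the assumption on the noise can be relaxed. Among all additive noises with a finite logarithmic moment, only Gaussian noise satisfies the bound for every input. For scalar log-concave noise, the best additive correction is found exactly: it is the entropy of the noise plus the entropy of its score, minus $\log 2\pi e$. This correction is finite for logistic noise and $-\infty$ for Laplace noise. An application to remote source coding is given. In dimension two or more, no finite correction exists if the noise has independent log-concave coordinates that are not all Gaussian.

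## I. Introduction and Motivation

Under mean-squared error, compressing a source $X$ from a noisy observation $Y$ amounts to compressing $\mathsf E[X|Y]$. Shannon-type converses for this problem therefore involve $h(\mathsf E[X|Y])$, which can rarely be computed. For the model
$$Y=X+W,\qquad X\text{ and }W\text{ independent},\tag{1}$$
with Gaussian $W$, Atalik, Köse and Gastpar [1] obtained
$$h(\mathsf E[X|Y])\ge 2h(X)-h(Y).\tag{2}$$

The noise does not appear in (2), and there are two reasons to expect the bound to hold more widely. First, its variance analogue $\mathsf{Var}(\mathsf E[X|Y])\,\mathsf{Var}(Y)\ge\mathsf{Var}(X)^2$ holds for every finite-variance noise. Second, let $Y$ be a sum of $n$ i.i.d. finite-variance terms and $X$ the sum of the first $k$. Then $\mathsf E[X|Y]=kY/n$, and (2) reads $h(Y/\sqrt n)\ge h(X/\sqrt k)$. This is the monotonicity of entropy in the central limit theorem [4], which needs no Gaussian assumption.

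We therefore study
$$\Delta(X,W)=h(\mathsf E[X|Y])+h(Y)-2h(X),\qquad c(W)=\inf_X\Delta(X,W).$$
Throughout, an *input* has finite variance and finite differential entropy, and a *noise* satisfies $\mathsf E\log(1+|W|)<\infty$. Thus $c(W)$ is the largest constant that can be added to the right-hand side of (2).

### A. Contributions

- For every scalar log-concave noise, with density $e^{-\psi}$, we prove
$$c(W)=h(W)+h(\psi'(W))-\log 2\pi e.$$
- For every non-Gaussian noise, scalar or vector, we construct an input that violates (2). The noise need not have a density or a mean.
- For scalar log-concave noise, we give a lower bound on the remote rate-distortion function. Its constant is optimal when the noise has finite Fisher information.
- We show that the scalar result does not tensorize. If $n\ge2$ and $\mathbf W\in\mathbb R^n$ has independent log-concave coordinates, not all Gaussian, then $c(\mathbf W)=-\infty$.

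For general non-Gaussian noise we determine the sign of $c(W)$ but not its value.

### B. Related Work

In [1], the bound (2) is extended to vector Gaussian noise and to natural exponential families. The latter extension needs $\partial_x\partial_y\log p(y|x)$ to be constant, which in (1) forces Gaussian noise. The remote source coding bounds of Eswaran and Gastpar [2], surveyed by Gastpar and Sula [3], allow general additive noise. However, they retain the term $h(\mathsf E[X|Y])$ unless the noise is Gaussian.

The expression we obtain for $c(W)$ is known in convex geometry. The inverse logarithmic Sobolev inequality [5], [6] says that it is nonpositive for log-concave $W$, and zero only for Gaussian $W$. Zhang [7] recently sharpened this upper bound on the entropy of the score. Here the expression appears as the optimal constant of a lower bound over arbitrary inputs.

Several of our tools are borrowed. Without its remainder term, Lemma 1 is the scalar case of Fathi's entropic Blaschke–Santaló inequality [8]. Its proof adapts the geometric-mean argument of Ball and Lehec [9], [10]. Lemma 2 combines the monotone likelihood ratio property [11] with a non-Gaussian form of the Hatsell–Nolte identity [12]. The cutoff functions in Appendix B are standard [13].

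### C. Outline

- Section II treats scalar noise, first log-concave and then arbitrary.
- Section III gives the application to remote source coding.
- Section IV treats vector noise.
- The appendices prove three technical lemmas.

### D. Notation

Logarithms are natural. We write $N(Z)=e^{2h(Z)}/(2\pi e)$ for the entropy power and $J(Z)$ for the Fisher information, and we set $h(Z)=-\infty$ if $Z$ has no density. The conditional mean is $V=m(Y)=\mathsf E[X|Y]$. The variables $G,G'$ are standard Gaussian and independent of each other and of the noise, and $\phi$ is their density. Degenerate Gaussian laws count as Gaussian.

A log-concave density $f=e^{-\psi}$ has exponential tails and total variation $2\sup f$. In particular, $\mathsf E|\psi'(W)|<\infty$. Here $\psi'$ is the right derivative on the interior of the support, and we set $f=0$ outside that open interval. Derivatives of monotone functions are taken almost everywhere.

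We use three standard facts about variables with a finite logarithmic moment.

**(F1)** For every density $r$, $h(Z)\le-\mathsf E\log r(Z)$. In particular, $h(Z)\le\gamma^{-1}\log\mathsf E|Z|^\gamma+C_\gamma$ for scalar $Z$ and $\gamma>0$.

**(F2)** If $Z_j\to Z$ in law in $\mathbb R^n$ and $\log(1+|Z_j|)$ is uniformly integrable, then $\limsup h(Z_j)\le h(Z)$. This is the lower semicontinuity of relative entropy with respect to the density proportional to $(1+|z|)^{-n-1}$.

**(F3)** If $h(Z)$ is finite, $S$ is nondecreasing and $S(Z)$ has a finite logarithmic moment, then $h(S(Z))=h(Z)+\mathsf E\log S'(Z)$. Indeed, $S(\{S'=0\})$ is a null set, so both sides are $-\infty$ if $S'(Z)=0$ with positive probability. Otherwise $S(Z)$ has density $p_Z(z)/S'(z)$ at $S(z)$.

### E. The Case of Gaussian Inputs

For $X=\sigma G$ and any noise, Tweedie's formula gives $V=-\sigma^2(p_Y'/p_Y)(Y)$. Hence
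$$\Delta(\sigma G,W)=h(Y)+h\big((p_Y'/p_Y)(Y)\big)-\log2\pi e.\tag{3}$$
We will see that the limit $\sigma\to0$ is extremal for log-concave noise. Large $\sigma$ is the starting point for the counterexamples.

## II. Main Results

### A. The Optimal Constant for Log-Concave Noise

The proof in [1] identifies $m'(y)$ with a multiple of the posterior variance and applies the maximum entropy bound. For other noises, a covariance takes the place of the variance. We define $\mathsf{Cov}(Z,T(Z))=\frac12\mathsf E[(Z-\tilde Z)(T(Z)-T(\tilde Z))]$, where $T$ is nondecreasing and $\tilde Z$ is an independent copy of $Z$. If $Z$ is integrable and this quantity is finite, it is the usual covariance.

**Lemma 1 (Entropy and Covariance).** *Let $Z$ have finite mean $\mu$ and finite entropy, with values in an open interval on which $T$ is nondecreasing and $T'>0$ a.e. Put $A(z)=(T(z)-T(\mu))/(z-\mu)$. If $\mathsf{Cov}(Z,T(Z))<\infty$, then*
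$$2h(Z)+\mathsf E\log T'(Z)\le\log\big(2\pi e\,\mathsf{Cov}(Z,T(Z))\big)-\mathsf E\left[\Big(\frac{T'-A}{T'+A}\Big)^2(Z)\right].$$

*Proof.* The function $S(z)=(z-\mu)\sqrt{A(z)}$, with $S(\mu)=0$, is increasing, and $\mathsf E S(Z)^2=\mathsf{Cov}(Z,T(Z))$. By (F3) and the maximum entropy bound,
$$2h(Z)+2\mathsf E\log S'(Z)\le\log\big(2\pi e\,\mathsf{Cov}(Z,T(Z))\big).$$
Differentiation gives $S'=(T'+A)/(2\sqrt A)$, so
$$\frac{T'}{S'^2}=1-\Big(\frac{T'-A}{T'+A}\Big)^2.$$
The claim follows from $\log(1-t)\le-t$. ∎

**Lemma 2 (Slope of the Conditional Mean).** *Let $W$ have a log-concave density $f=e^{-\psi}$. If $\varphi$ is nondecreasing on the support of $X$ and $\varphi(X)$ is integrable, then $m_\varphi(y)=\mathsf E[\varphi(X)|Y=y]$ is nondecreasing on the open set $\{p_Y>0\}$. For a.e. $y$ in this set,*
$$\mathsf{Cov}(W,\psi'(W)\,|\,Y=y)\le m'(y)<\infty.$$

*Proof.* For $y<y'$, symmetrization gives
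$$m_\varphi(y')-m_\varphi(y)=\iint_{x<x'}(\varphi(x')-\varphi(x))\,\frac{f(y'-x')f(y-x)-f(y'-x)f(y-x')}{p_Y(y)p_Y(y')}\,p_X(x)p_X(x')\,dx\,dx'.$$
The numerator is nonnegative by log-concavity, which proves monotonicity.

Now take $\varphi(x)=x$, divide by $y'-y$, and let $y'\downarrow y$. Put $w=y-x$ and $w'=y-x'$. For a.e. pair with $f(w)f(w')>0$, the numerator divided by $y'-y$ tends to $f(w)f(w')(\psi'(w)-\psi'(w'))$. Fatou's lemma gives the bound wherever $m$ has a finite derivative. ∎

**Theorem 1.** *Let $W$ be scalar with a log-concave density $e^{-\psi}$. Every input satisfies*
$$h(\mathsf E[X|Y])\ge2h(X)-h(Y)+\big[h(W)+h(\psi'(W))-\log2\pi e\big].\tag{4}$$
*The bracket equals $c(W)$, including when it is $-\infty$, and it is the limit of $\Delta(\sigma G,W)$ as $\sigma\to0$.*

*Proof.* For (4), we may assume that $h(\psi'(W))$ is finite. By (F3), $\psi''>0$ a.e. on the support and $\mathsf E\log\psi''(W)=h(\psi'(W))-h(W)$. Moreover, $h(W|Y)=h(X)+h(W)-h(Y)$ is finite.

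For a.e. $y$, apply Lemma 1 to the law of $W$ given $Y=y$, with $T=\psi'$. Using Lemma 2 and averaging over $y$, we get
$$\mathsf E\log m'(Y)\ge2h(W|Y)+\mathsf E\log\psi''(W)-\log2\pi e.$$
Since $h(V)=h(Y)+\mathsf E\log m'(Y)$ by (F3), this is (4).

For optimality, let $X=\sigma G$ with $\sigma\to0$. The function $p_Y'$ is the convolution of the finite measure $df$ with the density of $\sigma G$. Almost surely, $df=f'(w)\,dw$ near $W$ and $f'$ is continuous at $W$. Therefore
$$V/\sigma^2\to\psi'(W)\ \text{ a.s.},\qquad \mathsf E|V/\sigma^2|=\int|p_Y'|\le2\sup f.\tag{5}$$
Applying (F2) to both entropies in (3) shows that $\limsup\Delta(\sigma G,W)$ is at most the bracket. ∎

**Remark 1.** In terms of entropy powers, (4) is
$$N(\mathsf E[X|Y])\,N(Y)\ge N(W)\,N(\psi'(W))\,N(X)^2.$$
The following table gives some values, with $\gamma_E$ denoting Euler's constant.

| Noise | Law of $\psi'(W)$ | $c(W)$ |
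|---|---|---|
| Gaussian | Gaussian | $0$ |
| Logistic | uniform | $1-\log\pi\approx-0.145$ |
| Gumbel | reflected, shifted exponential | $1+\gamma_E-\log2\pi\approx-0.261$ |
| Laplace, exponential, uniform | discrete | $-\infty$ |

### B. A Characterization of Gaussian Noise

Beyond log-concavity, the bracket in (4) can be positive. For standard Cauchy noise, $h(W)=\log4\pi$ and the score has the arcsine law on $[-1,1]$, of entropy $\log(\pi/2)$. The bracket is then $\log(\pi/e)>0$. Nevertheless, (2) fails for this noise too.

**Theorem 2.** *Let $W$ be a non-Gaussian scalar random variable with $\mathsf E\log(1+|W|)<\infty$. Then some input satisfies*
$$h(\mathsf E[X|Y])<2h(X)-h(Y).$$
*If all moments of $W$ are finite, every Gaussian input of sufficiently large variance does.*

For heavy tails, we add a small bump to a wide Gaussian input. The bump makes $m$ almost exactly constant on an interval that $Y$ reaches through rare large noise values.

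Let $\alpha=\sup\{p\ge0:\mathsf E|W|^p<\infty\}\in[0,\infty]$. For $\sigma\to\infty$, put $U=W/\sigma$ and $L=\log\sigma$. Since $\Delta(\sigma X,W)=\Delta(X,U)$, we work with the noise $U$. Call a quantity *negligible* if it is $O(\sigma^{-a})$ for every real $a<\alpha$. For example, $\mathsf P(|U|>1/2)$ is negligible.

Let $U_0$ have the law of $U$ given $|U|\le1/2$. Let $Y_0=G+U_0$ have density $e^{-\psi_0}$, and put $T=\psi_0'$. Differentiating the Gaussian kernel gives
$$T(y)=\mathsf E[G|Y_0=y],\qquad T'(y)=1-\mathsf{Var}(U_0|Y_0=y)\in[\tfrac34,1],\qquad|T''|\le1,\tag{6}$$
where $-T''$ is the third central posterior moment of $U_0$. Since $\mathsf{Cov}(Y_0,T(Y_0))=\mathsf{Cov}(Y_0,G)=1$, Lemma 1 with $Z=Y_0$ yields
$$\Delta(G,U_0)\le-\tfrac14\mathsf E\big[(T'-A)^2(Y_0)\big]\le0.\tag{7}$$

**Lemma 3 (Cost of Rare Events).** *Let $\sigma\to\infty$ along a sequence. Let $r=r_\sigma$ take values in $[0,\frac12]$, vanish outside $[0,9L]$ and have negligible integral. If $X$ has density $(\phi+r)/(1+\int r)$, then*
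$$\Delta(X,U)\le\Delta(G,U_0)+\text{a negligible term}.$$
*Suppose also that $\mathsf E[X|X+U]$ lies with probability at least $\lambda$ in an interval of length $\ell$, where $0<\ell\le\lambda\le\frac12$. Then $\lambda(\log(\lambda/\ell)-2)$ may be subtracted from the right-hand side.*

**Lemma 4 (Flattening the Conditional Mean).** *Let $\alpha<\infty$. After possibly replacing $W$ by $-W$, there are a sequence $\sigma\to\infty$ and functions $r$ for which Lemma 3 applies with $\lambda=\sigma^{-\alpha-1/4}/L$ and $\ell=\exp(-\lfloor\sigma^{1/3}\rfloor)$.*

These lemmas are proved in Appendices A and B.

*Proof of Theorem 2.* Suppose first that $\alpha<\infty$. With the values in Lemma 4,
$$\lambda(\log(\lambda/\ell)-2)=\sigma^{-\alpha+1/12-o(1)}.$$
This dominates every negligible term. By Lemma 3 and (7), $\Delta(X,U)<0$ for large $\sigma$ in the sequence.

Now let $\alpha=\infty$, and center $W$. Gaussian laws are determined by their moments, so there is a least $k\ge3$ whose cumulant $\kappa_k$ is nonzero. Let $\tilde W$ be centered Gaussian with the variance of $W$. The moments of $W$ and $\tilde W$ agree below order $k$ and differ by $\kappa_k$ at order $k$. Each moment of $U_0$ differs negligibly from that of $U$. Taylor's formula therefore gives
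$$\mathsf E\phi(y-U_0)=\mathsf E\phi(y-\tilde W/\sigma)+\frac{\kappa_k}{k!\,\sigma^k}H_k(y)\phi(y)+O(\sigma^{-k-1})$$
in $C^2[-1,2]$, where $H_k$ is the monic Hermite polynomial. Hence, in the same norm, $\psi_0$ equals a quadratic polynomial minus $\kappa_kH_k/(k!\sigma^k)$, up to $O(\sigma^{-k-1})$.

The quadratic does not contribute to $T'-A$, and $\mathsf EY_0$ is negligible. So, uniformly on $[1,2]$,
$$T'(y)-A(y)=-\frac{\kappa_k}{k!\,\sigma^k}\left[H_k''(y)-\frac{H_k'(y)-H_k'(0)}y\right]+O(\sigma^{-k-1}).$$
The bracket is a polynomial with leading coefficient $k(k-2)\ne0$, and the density of $Y_0$ is bounded below on $[1,2]$. By (7), $\Delta(G,U_0)\le-\delta\sigma^{-2k}$ for some $\delta>0$ and all large $\sigma$. Lemma 3 with $r=0$ completes the proof. ∎

## III. Application to Remote Source Coding

Let $R_X^R(D)$ be the remote rate-distortion function of the model (1) under mean-squared error, and let $D_0=\mathsf E(X-V)^2$.

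**Corollary 1.** *For scalar log-concave noise, every input and every $D>D_0$,*
$$R_X^R(D)\ge\frac12\log^+\frac{K\,N(X)^2}{D\,N(Y)-N(X)N(W)},\qquad K=N(W)N(\psi'(W)).\tag{8}$$
*If $J(W)<\infty$, no larger $K$ is valid for all inputs and all $D>D_0$.*

*Proof.* By [2, Eqs. (15), (16)],
$$R_X^R(D)\ge\frac12\log^+\frac{N(V)}{D-D_0},\qquad D_0\ge\frac{N(X)N(W)}{N(Y)}.$$
Theorem 1 now gives (8).

Suppose that (8) holds with some $K>0$. Take $X=\sigma G$ and $D=D_0+\sigma^4d$, with $d>0$ fixed and $\sigma\to0$. By (5) and Fatou's lemma,
$$D_0=\sigma^2-\mathsf EV^2\le\sigma^2-\sigma^4J(W)+o(\sigma^4).$$
De Bruijn's identity and the monotonicity of Fisher information give $0\le h(Y)-h(W)\le\sigma^2J(W)/2$. Hence $N(X)N(W)/N(Y)\ge\sigma^2-\sigma^4J(W)$, and the denominator in (8) is at most $\sigma^4(dN(W)+o(1))$.

On the other hand, the test channel $\hat X=V+\sigma^2\sqrt d\,G'$ has distortion $D$ and gives
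$$R_X^R(D)\le\frac12\log\frac{N(V/\sigma^2+\sqrt d\,G')}d.$$
By (5) and (F2), $K\le N(W)N(\psi'(W)+\sqrt d\,G')$. Let $d\to0$ and apply (F2) again. ∎

## IV. Extension to the Vector Case

The definitions of $\Delta$ and $c$ carry over to $\mathbb R^n$, where (2) holds for nondegenerate Gaussian noise [1]. If both the input and the noise have independent coordinates, $\Delta$ is the sum of the scalar quantities. This suggests that $n$ uses of the logistic channel should have constant $n(1-\log\pi)$. Inputs with dependent coordinates refute this already for $n=2$.

**Theorem 3.** *Let $\mathbf W\in\mathbb R^n$ be non-Gaussian with $\mathsf E\log(1+|\mathbf W|)<\infty$.*

*(a) Then $c(\mathbf W)<0$.*

*(b) If $n\ge2$ and the coordinates of $\mathbf W$ are independent with log-concave densities, then $c(\mathbf W)=-\infty$.*

For (b), we use an input supported on a thin strip around a polynomial curve. Let $W_1,W_2$ be independent and log-concave, with $W_1$ centered and non-Gaussian. Let $\kappa_k$ be the first nonzero cumulant of $W_1$ with $k\ge3$. For independent $\xi$ and $\zeta$, uniform on $[-s,s]$ and $[-\sqrt3,\sqrt3]$ respectively, put
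$$X_1=\xi,\qquad X_2=\theta\xi+\theta^2\zeta+\theta^3g(\xi),\qquad g(x)=(-x)^{k-1}/\kappa_k.\tag{9}$$
The strip has width of order $\theta^2$. A finite constant would require $\mathbf V$ to spread over a width of order $\theta^4$. The polynomial $g$ is chosen to cancel that spread.

**Lemma 5 (Cancellation).** *For the input (9), there is a Lipschitz function $F$, depending on $s$ but not on $\theta$, such that $Z_\theta=\theta^{-4}(V_2-\theta V_1-\theta^3F(V_1))$ satisfies*
$$\lim_{s\to\infty}\limsup_{\theta\downarrow0}\mathsf E|Z_\theta|^{1/(4k)}=0.$$

The proof is in Appendix C.

*Proof of Theorem 3.* (a) Rotate so that $W_1$ is non-Gaussian. Theorem 2 gives $X_1$ with $\Delta(X_1,W_1)<0$. Let $\mathbf X=(X_1,s\mathbf G)$, where $\mathbf G$ is an independent standard Gaussian vector, and let primes denote the last $n-1$ coordinates. Then
$$\Delta(\mathbf X,\mathbf W)=h(V_1,\mathbf V'/s)+h(Y_1,\mathbf Y'/s)-2h(X_1,\mathbf G).$$
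As $s\to\infty$, the law of $(X_1,Y_1,\mathbf Y'/s)$ converges in total variation to that of $(X_1,Y_1,\mathbf G)$. With $m(Y_1)=\mathsf E[X_1|Y_1]$, square integrability then gives
$$\mathsf E|V_1-m(Y_1)|=\sup_{|\eta|\le1}\mathsf E\big[(X_1-m(Y_1))\,\eta(Y_1,\mathbf Y'/s)\big]\to0.$$
Also, $\mathbf V'/s=\mathsf E[\mathbf G|\mathbf Y]\to\mathbf G$ in $L^2$, because its error is at most that of any truncation of $\mathbf Y'/s$. By (F2), $\limsup\Delta(\mathbf X,\mathbf W)\le\Delta(X_1,W_1)<0$.

(b) Independent standard Gaussian inputs on the remaining coordinates add a fixed term less than $+\infty$, so we may assume $n=2$. Use (9). Shears preserve entropy and $|V_1|\le s$, so
$$h(\mathbf X)=\log2s+2\log\theta+h(\zeta),\qquad h(\mathbf V)\le\log2s+4\log\theta+h(Z_\theta).$$
For $s\ge1$ and $\theta$ small enough, the maximum entropy bound gives $h(\mathbf Y)\le\log s+C$. Thus $\Delta(\mathbf X,\mathbf W)\le C'+h(Z_\theta)$, where $C,C'$ depend only on the noise. By Lemma 5 and (F1), this can be made arbitrarily negative. ∎

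## Appendix A: Proof of Lemma 3

Let $Y=X+U$ and $V=\mathsf E[X|Y]$. View $X$ as a mixture of a $\phi$-component and an $r$-component. Let $B$ be the event that the $r$-component is chosen or $|U|>1/2$. Then $\varepsilon=\mathsf P(B)$ is negligible, and given $B^c$ the pair $(X,Y)$ has the law of $(G,Y_0)$.

Call a random variable $Q$ *tame* if $\|Q\|_p\le\sigma^{o(1)}$ for every fixed $p<\infty$. Sums, products and conditional expectations of tame variables are tame. By Hölder's inequality, $\mathsf E[|Q|1_B]$ is negligible for tame $Q$. The variables $X$, $V$ and $T(Y)1_{B^c}$ are tame.

*The input.* Since $p_X\le1$, (F1) gives
$$h(X)\ge-\frac{\int\phi\log p_X}{1+\int r}\ge(1-\varepsilon)h(G).\tag{10}$$

*The output.* Condition on $1_B$, and on $B$ apply (F1) with the density $\frac12(1+|y|)^{-2}$. Writing $h_2$ for the binary entropy, we get
$$h(Y)\le(1-\varepsilon)h(Y_0)+h_2(\varepsilon)+\mathsf E\big[(\log2+2\log(1+|Y|))1_B\big].\tag{11}$$
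The last two terms are negligible. Indeed, $\log(1+|Y|)$ is tame if $\alpha>0$. If $\alpha=0$, its mean is at most $\sigma^{o(1)}$, which is itself negligible.

*The conditional mean.* Let $e^{-\Psi}$ be the density of $T(Y_0)$, so that $\Psi\circ T=\psi_0+\log T'$. Then $\Psi'\circ T=T/T'+T''/T'^2$, and $T(0)$ and $\psi_0(0)$ are bounded. By (6) and $e^{-\psi_0}\le(2\pi)^{-1/2}$,
$$|\Psi'(v)|\le2(1+|v|),\qquad0\le\Psi(v)\le C(1+v^2),$$
with an absolute constant $C$. In particular, $\mathsf E[\Psi(V)1_B]$ is negligible.

Since $\mathsf E[(X-T(Y))1_{B^c}|Y]=0$, we have $|V-T(Y)|\le\mathsf E[(|X|+|T(Y)|)1_B|Y]$. Consequently,
$$\mathsf E\big[|\Psi(V)-\Psi(T(Y))|1_{B^c}\big]\le2\mathsf E\big[1_B\,(|X|+|T(Y)|)(1+|V|+|T(Y)|)\,\mathsf P(B^c|Y)\big].$$
The factor after $1_B$ is tame, because $|T(Y)|^j\mathsf P(B^c|Y)=\mathsf E[|T(Y)|^j1_{B^c}|Y]$ for $j=0,1,2$. Therefore
$$\mathsf E\Psi(V)=(1-\varepsilon)h(T(Y_0))+\text{a negligible term}.\tag{12}$$

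By (F1), $h(V)\le\mathsf E\Psi(V)$. Also, $\Delta(G,U_0)$ is bounded, since $0\le h(T(Y_0))\le h(G)$ and $|U_0|\le1/2$. Combining (10)–(12) proves the first claim.

For the second claim, let $I$ be the given interval and apply (F1) with the density $(1-\lambda)e^{-\Psi}+(\lambda/\ell)1_I$. As $\Psi\ge0$ and $-\log(1-\lambda)\le2\lambda$,
$$h(V)\le\mathsf E\Psi(V)+2\lambda-\lambda\log(\lambda/\ell).\qquad∎$$

## Appendix B: Proof of Lemma 4

*Step 1: The location of the bump.* Since $\mathsf E|W|^{\alpha+1/10}=\infty$, summation over dyadic intervals shows that $\mathsf P(t\le|W|\le2t)\ge t^{-\alpha-1/5}$ for arbitrarily large $t$. After possibly reflecting $W$, we have $\mathsf P(t\le W\le2t)\ge\frac12t^{-\alpha-1/5}$ along a sequence $t\to\infty$. Define $\sigma$ by $t=4\sigma\log\sigma$. All estimates below hold for large $\sigma$ in this sequence.

Put $u(y)=\mathsf E\phi(y-U)$. Covering $[4L,8L]$ by at most $4L$ intervals of length two, we find $b\in[4L,8L]$ with
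$$u(b)\ge\sigma^{-\alpha-1/4}.$$
Also, $u(b)\le\mathsf P(|U|>\frac12)+\phi(4L-\frac12)$, which is negligible and tends to zero. Set
$$I_j=[b-j/L,\,b+j/L],\qquad M=Lu(b),\qquad n=\lfloor\sigma^{1/3}\rfloor,\qquad\Omega=2(n+1)L.$$

Let $g=Lu+u'$ and $q(x)=(x-L)r(x)$. Bayes' rule gives
$$m(y)-L=\frac{\mathsf Eq(y-U)-g(y)}{u(y)+\mathsf Er(y-U)}.\tag{13}$$
We will construct $q\ge0$, supported in $I_2$, that makes the numerator exponentially small on $I_1$.

*Step 2: Bounds on $g$.* We have $-u'(y)/u(y)=\mathsf E[G|G+U=y]$ and $\mathsf E[e^{G^2/2}|G+U=y]=1/(\sqrt{2\pi}\,u(y))$. Jensen's inequality gives
$$|u'/u|\le\sqrt{2\log(1/u)}.$$
This inequality makes its right-hand side a 1-Lipschitz function, whose value at $b$ is $O(\sqrt L)$. Hence $|u'/u|=O(\sqrt L)$ on $I_3$, and uniformly there
$$u=u(b)(1+o(1)),\qquad g=M(1+o(1)).\tag{14}$$

The function $u$ is entire, with $|u(y+iz)|\le e^{z^2/2}u(y)$ for real $y,z$. Cauchy's estimates on discs of radius $1/L$ give $|u^{(j)}|\le2u(b)\,j!\,L^j$ on $I_2$. Therefore
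$$|g^{(j)}|\le4M(j+1)!\,L^j\le4M\Omega^j\quad\text{on }I_2,\qquad0\le j\le n.$$

*Step 3: Local deconvolution.* Let $\chi$ be the indicator of $I_{3/2}$ convolved with $n+1$ uniform densities on centered intervals of length $1/((n+1)L)$. Then $0\le\chi\le1$, $\chi=1$ on $I_1$, and $\chi=0$ outside $I_2$. Placing each derivative on a different uniform factor shows that $\chi\in C^n$ and $\|\chi^{(j)}\|_\infty\le\Omega^j$ for $j\le n$.

Write $\mathcal Dp(y)=p(y)-\mathsf Ep(y-U)$, and define
$$q_0=\chi g,\qquad q_{i+1}=\chi\,\mathcal Dq_i,\qquad q=\sum_{i=0}^{n-1}q_i.$$
Put $\tau=\mathsf E\min\{2,(n+2)\Omega|U|\}$. Since $(n+2)\Omega/\sigma\to0$, dominated convergence gives $\tau\to0$. We claim that
$$\|q_i^{(j)}\|_\infty\le4M\tau^i((i+2)\Omega)^j\qquad\text{for }i+j\le n.\tag{15}$$
For $i=0$, this is Leibniz's rule. If it holds for $i$, then for $j\le n-i-1$,
$$\|(\mathcal Dq_i)^{(j)}\|_\infty\le\mathsf E\min\big\{2\|q_i^{(j)}\|_\infty,\ |U|\,\|q_i^{(j+1)}\|_\infty\big\}\le4M\tau^{i+1}((i+2)\Omega)^j.$$
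Leibniz's rule then gives (15) for $i+1$.

Taking $j=0$ in the last display and using (14), we obtain
$$q=\chi\Big(g+\sum_{i=0}^{n-2}\mathcal Dq_i\Big)=\chi M(1+o(1)).$$
Thus $0\le q\le2M$. On $I_2$ we have $x-L\ge2L$. So $r(x)=q(x)/(x-L)$, extended by zero outside $I_2$, satisfies $0\le r\le u(b)$ and $\int r\le u(b)$. It therefore meets the hypotheses of Lemma 3.

*Step 4: Conclusion.* On $I_1$ we have $\mathsf Eq_i(y-U)=q_i(y)-q_{i+1}(y)$, so the numerator of (13) telescopes to $-q_n(y)$. By (14) and (15),
$$|m(y)-L|\le8L\tau^n\le\tfrac12e^{-n},\qquad y\in I_1.$$
Finally,
$$\mathsf P(X+U\in I_1)\ge\frac{\int_{I_1}u}{1+\int r}\ge\frac{u(b)}L\ge\frac{\sigma^{-\alpha-1/4}}L.\qquad∎$$

## Appendix C: Proof of Lemma 5

Let $f_i=e^{-\psi_i}$ be the density of $W_i$. Write $v=\mathsf{Var}(W_1)$, $m(y)=\mathsf E[\xi|Y_1=y]$ and $m_g(y)=\mathsf E[g(\xi)|Y_1=y]$.

*Step 1: The function $F$.* Let $\Lambda=\max_{[-s,s]}|g'|=O(s^{k-2})$. Lemma 2, applied to $\Lambda x\pm g(x)$, gives $|m_g(y')-m_g(y)|\le\Lambda|m(y')-m(y)|$. Hence $m_g=F\circ m$ for a $\Lambda$-Lipschitz function $F$ on $\mathbb R$. With this $F$,
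$$Z_\theta=\frac{\mathsf E[\zeta|\mathbf Y]}{\theta^2}+\frac{\mathsf E[g(\xi)|\mathbf Y]-m_g(Y_1)}\theta-\frac{F(V_1)-F(m(Y_1))}\theta.\tag{16}$$

*Step 2: The limit $\theta\to0$ for fixed $s$.* Put $\rho=\psi_2'(W_2)$. The law of $(\xi,\zeta)$ given $Y_1$ is a product law that does not depend on $\theta$. Conditioning also on $Y_2$ reweights it by
$$\frac{f_2(Y_2-\theta x-\theta^2z-\theta^3g(x))}{f_2(Y_2)}=a_\theta(x)\big(1+\rho\theta^2z+o(\theta^2)\big),$$
where $a_\theta(x)=1+\rho\theta x+o(\theta)$ is the value at $z=0$. These expansions hold almost surely, uniformly over the support of $(\xi,\zeta)$, because $Y_2\to W_2$ and $\psi_2'$ is a.s. continuous at $W_2$. Thus, for bounded $\varphi$,
$$\frac{\mathsf E[\zeta|\mathbf Y]}{\theta^2}\to\rho,\qquad\frac{\mathsf E[\varphi(\xi)|\mathbf Y]-\mathsf E[\varphi(\xi)|Y_1]}\theta\to\rho\,\mathsf{Cov}(\varphi(\xi),\xi|Y_1)\quad\text{a.s.}\tag{17}$$

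Both quotients are bounded in $L^1$. To see this, let $|\eta|\le1$ and use $\|f_2(\cdot-t)-f_2\|_1\le2|t|\sup f_2$. Replacing $Y_2$ by $Y_2-\theta^2\zeta$ changes $\mathsf E[\zeta\,\eta(\mathbf Y)]$ by $O(\theta^2)$ and makes it zero. Replacing $Y_2$ by $W_2$ changes $\mathsf E[(\varphi(\xi)-\mathsf E[\varphi(\xi)|Y_1])\,\eta(\mathbf Y)]$ by $O(\theta)$ and makes it zero.

So $Z_\theta$ is bounded in $L^1$. For $\gamma=1/(4k)$, uniform integrability of $|Z_\theta|^\gamma$ gives
$$\limsup_\theta\mathsf E|Z_\theta|^\gamma\le\mathsf E\limsup_\theta|Z_\theta|^\gamma.\tag{18}$$
By (16) and (17), $\limsup_\theta|Z_\theta|\le C|\rho|s^k$, with $C$ independent of $s\ge1$. If $F$ is differentiable at $m(Y_1)$, then $Z_\theta\to\rho\,\Gamma(Y_1)$, where
$$\Gamma(y)=1+\mathsf{Cov}(g(\xi),\xi|Y_1=y)-F'(m(y))\,\mathsf{Var}(\xi|Y_1=y).$$

*Step 3: The limit $s\to\infty$.* For a polynomial $\varphi$, let
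$$Q_\varphi(y)=\int_{y-s}^{y+s}\varphi(y-w)f_1(w)\,dw,$$
so that $\mathsf E[\varphi(\xi)|Y_1=y]=Q_\varphi(y)/Q_1(y)$. The function $Q_\varphi$ is absolutely continuous. On $|y|<s-\sqrt s$, the exponential tails of $f_1$ give, for some $\delta>0$,
$$Q_\varphi(y)=\mathsf E\varphi(y-W_1)+O(e^{-\delta\sqrt s}),\qquad Q_\varphi'(y)=\mathsf E\varphi'(y-W_1)+O(e^{-\delta\sqrt s})\ \text{ a.e.}$$
In this range $m'=1+o(1)$, so $F'(m(y))=m_g'(y)/m'(y)$ exists for a.e. $y$. All main terms are polynomially bounded in $s$. Therefore, uniformly for a.e. such $y$,
$$\Gamma(y)=1-\mathsf E[W_1g(y-W_1)]-v\,\mathsf Eg'(y-W_1)+o(1).$$

The moment–cumulant recursion states that $\mathsf E[W_1P(W_1)]=\sum_{j\ge0}\kappa_{j+1}\mathsf EP^{(j)}(W_1)/j!$ for every polynomial $P$. Take $P(w)=g(y-w)=(w-y)^{k-1}/\kappa_k$. Only $j=1$ and $j=k-1$ contribute, so
$$\mathsf E[W_1g(y-W_1)]=1-v\,\mathsf Eg'(y-W_1).$$
Hence $\Gamma=o(1)$ uniformly for a.e. $|y|<s-\sqrt s$.

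The event $|Y_1|\ge s-\sqrt s$ has probability $O(s^{-1/2})$, and $\rho$ is independent of $Y_1$. So the right-hand side of (18) is at most
$$\mathsf E|\rho|^\gamma\big(o(1)+O(s^{k\gamma-1/2})\big),$$
which tends to zero because $k\gamma=1/4$. ∎

## References

[1] A. Atalik, A. Köse, and M. Gastpar, "Differential entropy of the conditional expectation under additive Gaussian noise," *IEEE Trans. Signal Process.*, vol. 70, pp. 4851–4866, 2022. arXiv:2106.04677.

[2] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," *IEEE Trans. Inf. Theory*, vol. 65, 2019. arXiv:1805.06515.

[3] M. Gastpar and E. Sula, "Shannon bounds for quadratic rate-distortion problems," arXiv:2409.14822.

[4] S. Artstein, K. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, vol. 17, 2004.

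[5] S. Artstein-Avidan, B. Klartag, C. Schütt, and E. Werner, "Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality," *J. Funct. Anal.*, vol. 262, pp. 4181–4204, 2012.

[6] U. Caglar, M. Fradelizi, O. Guédon, J. Lehec, C. Schütt, and E. Werner, "Functional versions of $L_p$-affine surface area and entropy inequalities," *Int. Math. Res. Not.*, pp. 1223–1250, 2016.

[7] H. Zhang, "The entropy of the score for log-concave measures," arXiv:2612.50034.

[8] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, no. 81, 2018.

[9] K. Ball, *Isometric problems in $\ell_p$ and sections of convex sets*, Ph.D. thesis, University of Cambridge, 1986.

[10] J. Lehec, "A direct proof of the functional Santaló inequality," *C. R. Math. Acad. Sci. Paris*, vol. 347, 2009.

[11] S. Karlin and H. Rubin, "The theory of decision procedures for distributions with monotone likelihood ratio," *Ann. Math. Statist.*, vol. 27, 1956.

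[12] C. Hatsell and L. Nolte, "Some geometric properties of the likelihood ratio," *IEEE Trans. Inf. Theory*, vol. 17, 1971.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983, Secs. 1.3–1.4.
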